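# Optimal Noise Extraction for Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the noise distribution of a nonparametric time series model can be learned in Wasserstein distance. The regression function has Hölder smoothness $s$ in $d$ variables. The inputs are geometrically $\tau$-mixing, with a bounded density that is bounded below on a cube, and the noise is bounded with unknown law. If $s>d/2$, the noise law can be extracted at rate $n^{-1/2}$, and to first order as if the centered noise had been observed. No regularity of the noise is needed. If $s<d/2$, this rate is impossible even for noise with a Lipschitz density. Up to logarithms, the minimax rate is then $n^{-s/d}$ for arbitrary noise and $n^{-s(1+\beta)/(2s\beta+d)}$ for densities with Hölder exponent $\beta\le1$. In contrast, the test residuals of Nyström regularization, or of any linear smoother, have worst-case error at least of order $n^{-s/(2s+d)}$. We also give a correction of kernel residuals that restores the rate $n^{-1/2}$ in $O(n^{3/2})$ operations, provided the kernel fit is accurate enough in Lipschitz norm.

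## 1 Introduction

A time series model has a deterministic part, which relates the next value to the past, and a random part, which is described by the distribution of the noise. Point forecasts need only the first. Simulation, risk measurement and model checking also need the second.

Nonparametric learning of the deterministic part is well understood. For geometrically $\tau$-mixing data, Blanchard and Zadorozhnyi (2019) obtained almost optimal rates for kernel methods, and Sun, Dai, Wang and Lin (2021) extended them to Nyström regularization. Sun et al. also proposed their estimator as a *noise extractor*: subtract the fitted function and read the noise distribution from the residuals. They tested this on Bernoulli, uniform and Gaussian noise and applied it to oil and Bitcoin prices, but gave no theory for it.

The statistical theory of residuals covers only part of this problem. It gives root-$n$ convergence when both the regression function and the noise density are smooth enough (Akritas and Van Keilegom, 2001; Müller et al., 2009a,b). It excludes discrete noise, which generates the standard examples of $\tau$-mixing series that are not strongly mixing. It also does not say which smoothness conditions are necessary, or what the best rate is when they fail.

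This paper answers these questions. The answers rest on three observations.

1. Errors of the fit blur the fine structure of the noise law, and this limits ordinary residuals.
2. The same fine structure carries information about the regression function. It can be used to improve the fit exactly when a better fit is needed.
3. A ripple of period $h$ and amplitude $a$ in the noise law is visible when $a^2nh^{d/s}\gg1$, since the regression function is within $h$ of a polynomial on cubes of volume about $h^{d/s}$. An invisible ripple therefore costs at most about $ah\approx n^{-1/2}h^{1-d/(2s)}$ in Wasserstein distance. This points to the threshold $s=d/2$.

The contributions fall under three headings.

- *Methodology:* We introduce an extractor that learns an oscillating score function from the data and then aligns the residuals so that this score behaves identically in all parts of the input space.
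- *Theory:* We find the minimax rate of noise extraction, exactly for $s>d/2$ and up to logarithms otherwise. The root-$n$ threshold is $s=d/2$ for every noise class considered, from arbitrary laws to Lipschitz densities. The lower bound comes from a percolation representation of the likelihood.
- *Computation:* We show that unwrapping the phases of local Fourier averages turns a sufficiently accurate kernel fit into a root-$n$ extractor for every bounded noise law.

Section 2 describes the problem and the algorithms. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 contains the proofs.

## 2 Noise Extraction via Phase Alignment

In this section we formulate the problem and construct two extractors.

### 2.1 Time series forecasting

We observe $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ for $t=1,\dots,n$, where
$$y_t=f_0(x_t)+\varepsilon_t. \tag{1}$$
For some filtration $(\mathcal F_t)$, the input $x_t$ is $\mathcal F_{t-1}$-measurable. The noise $\varepsilon_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and has law $\mu$. This covers nonparametric autoregression, where $x_t=(y_{t-1},\dots,y_{t-d})$, as well as models with exogenous inputs and regression with i.i.d. inputs.

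The goal is to estimate $\mu$ in the Wasserstein distance
$$W(\mu,\mu')=\sup_{\mathrm{Lip}(\varphi)\le1}|\mu(\varphi)-\mu'(\varphi)|.$$
On the real line, this is the $L^1$ distance between the distribution functions.

We use the maximum norm on $\mathbb R^d$ and put $\mathcal X=[0,1]^d$. Fix $s,L>0$ and let $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of the functions on $\mathcal X$ whose derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

### 2.2 $\tau$-mixing sequences

We call the inputs geometrically $\tau$-mixing with limit law $\rho$ if, for constants $b_0,c_0,\gamma_0>0$,
$$W\big(\mathrm{Law}(x_{t+j}\mid\mathcal F_t),\rho\big)\le c_0\exp\big(-(b_0j)^{\gamma_0}\big)\quad\text{a.s., for all }t\ge0,\ j\ge2. \tag{2}$$
Up to a shift of the index, this is the condition of Sun et al. (2021), imposed on the inputs only.

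### 2.3 Residual extractors

Throughout, we write
$$\Lambda=\log n,\qquad n_0=\lfloor n/\Lambda\rfloor,\qquad N=n\Lambda^{-4-2/\gamma_0},\qquad \nu=d/s.$$
Split the times into three consecutive blocks $T_1,T_2,T_3$ of lengths $n_0,n_0,n-2n_0$. Let $\mathcal Q_k$ be the partition of $\mathcal X$ into $k^d$ equal cubes. For a cube $Q$, let $|Q|$ be its volume and let $\mathrm{Av}^i_Q$ denote the average over $\{t\in T_i:x_t\in Q\}$.

Let $T=\{t\in T_3:x_t\in\mathcal X\}$. A fit $\hat f$ computed from the first two blocks has residuals $r_t=y_t-\hat f(x_t)$. Its *extractor* and the *oracle* are
$$\hat\mu=\text{empirical law of }(r_t-\bar r)_{t\in T},\qquad \mu^*=\text{empirical law of }(\varepsilon_t-\bar\varepsilon)_{t\in T},$$
where bars denote averages over $T$. If $T$ is empty, both are the point mass at zero. When all inputs lie in $\mathcal X$, the oracle sees a fraction $1-o(1)$ of the noise variables.

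Adding a constant to $\hat f$ does not change $\hat\mu$. The relevant error is therefore the oscillation $\mathrm{osc}(g)=\sup_{\mathcal X}g-\inf_{\mathcal X}g$ of $g=f_0-\hat f$.

### 2.4 Phase alignment

For $j\ge0$, *band $j$* is the space of real trigonometric polynomials with integer frequencies $2^{j-1}\le|\omega|\le2^{j+1}$. Let $\Psi_j$ be its unit ball in the supremum norm, and set
$$\eta_j=\big(2^{j\max(\nu,1)}/N\big)^{1/2},\qquad \theta_j=\Lambda^{1+\nu}\eta_j.$$
Let $P_Qf$ be the Taylor polynomial of $f$ of degree $\ell$ at the center of $Q$.

**Algorithm 1 (phase alignment).**

1. *Learn a score.* For each $j$ with $\theta_j\le1$, maximize $|\mathrm{Av}^1_{\mathcal X}\psi(y_t-f(x_t))|$ over $\psi\in\Psi_j$ and over $f$ in a smallest $2^{-j-2}$-net of $\mathcal H^s$ in the supremum norm. Let $\hat a_j$ be the maximum, and call band $j$ *detected* if $\hat a_j\ge\theta_j$. Choose the detected band $\hat\jmath$ with the largest $2^j\hat a_j$. Call this largest value $\hat I$, and let $\hat\psi$ be the maximizer in that band.

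2. *Align.* Put
$$\bar\delta=(N\hat I^2)^{-1/(2+\nu)},\qquad k=\lceil\bar\delta^{-1/s}\rceil,\qquad R=\lceil\log\Lambda\rceil,\qquad \vartheta=\Lambda^{1/2}\hat I\bar\delta,$$
$$S_Q(f,u)=\mathrm{Av}^2_Q\,\hat\psi\big(y_t-P_Qf(x_t)+u\big).$$
Choose any $\hat f\in\mathcal H^s$ such that
$$\max_u|S_Q(\hat f,u)|\ge\max_{f\in\mathcal H^s,\,u}|S_Q(f,u)|-\vartheta\qquad\text{for all }Q\in\mathcal Q_k, \tag{3}$$
$$\max_u|S_Q(\hat f,u)-S_{Q'}(\hat f,u)|\le\vartheta\qquad\text{for all }Q,Q'\in\mathcal Q_{Rk}. \tag{4}$$

3. Output the extractor of $\hat f$.

If a step is undefined or infeasible, take $\hat f=0$. The choices involve continuous criteria on compact sets, so they can be made measurably.

Condition (3) prevents the fit from blurring the score inside a cube. Condition (4) forces the score to have the same phase in all cubes. Locally, the phase may determine $f_0$ only modulo a period. Continuity of $f_0-\hat f$ resolves this ambiguity.

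### 2.5 Phase unwrapping of kernel residuals

Algorithm 1 uses exhaustive search, and its purpose is to attain the statistical limit. The next algorithm is meant for large samples. It starts from a pilot fit $\tilde f$ computed on $T_1$, for example by Nyström regularization, and a number $L_n$ intended to bound $\mathrm{Lip}(f_0-\tilde f)$ on $\mathcal X$.

**Algorithm 2 (phase unwrapping).**

1. For integers $1\le\omega\le\Omega:=\lceil\Lambda\sqrt n\rceil$, for $k\in\{1,2,4,\dots\}$ with $k^d\le N$, and for $Q\in\mathcal Q_k$, compute
$$Z_Q(\omega)=\mathrm{Av}^2_Q\,e^{i\omega(y_t-\tilde f(x_t))},\qquad \Delta(\omega,k)=\frac{L_n}k+\frac{(k^d/N)^{1/2}}{\omega\min_{Q\in\mathcal Q_k}|Z_Q(\omega)|}.$$

2. Call $(\omega,k)$ *admissible* if $\omega\Delta(\omega,k)\le1/10$. Choose an admissible pair minimizing $\Delta(\omega,k)$.

3. Along a spanning tree of face-adjacent cubes of $\mathcal Q_k$, choose arguments $\alpha_Q$ of $Z_Q(\omega)$ so that neighboring values differ by at most $\pi$. Set $\hat f=\tilde f+\alpha_Q/\omega$ on $Q$, and output the extractor of $\hat f$.

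If a step is undefined, take $\hat f=\tilde f$. For each $\omega$, all dyadic averages can be computed in $O(n_0)$ operations. Apart from fitting and evaluating the pilot, the algorithm needs $O(n^{3/2})$ operations and $O(n)$ memory.

## 3 Theoretical Behaviors

In this section we state the assumptions and the main results.

### 3.1 Setup and assumptions

**Assumption 1.** The restriction of $f_0$ to $\mathcal X$ belongs to $\mathcal H^s$.

**Assumption 2.** Condition (2) holds. For some $c_1\ge1$, the law $\rho$ has a density that is at most $c_1$ everywhere and at least $1/c_1$ on $\mathcal X$.

The inputs may leave $\mathcal X$, and after rescaling $\mathcal X$ can be any fixed cube.

Let $\mathcal M_0$ be the set of **all** mean-zero laws on $[-1,1]$. Fix $B\ge10$. For $0<\beta\le1$, let $\mathcal M_\beta\subset\mathcal M_0$ consist of the laws with a density $p$ satisfying $|p(u)-p(u')|\le B|u-u'|^\beta$ on $\mathbb R$.

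**Assumption 3.** $\mu\in\mathcal M_\beta$ for some $\beta\in[0,1]$.

Both simulation mechanisms of Sun et al. (2021) satisfy these assumptions with $\beta=0$. One is $y_t=\frac12\sin y_{t-1}+\varepsilon_t$ with uniform noise on $[-0.7,0.7]$. The other is $y_t=\frac12(y_{t-1}+\xi_t)$ with Bernoulli $\xi_t$, whose stationary law is uniform on $[0,1]$.

Below, $c$ and $C$ are positive constants that depend only on the parameters in the assumptions, and $n$ is sufficiently large.

### 3.2 Learning rate analysis

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 has the following properties.*

*(a) If $s>d/2$, then*
$$E\,W(\hat\mu,\mu^*)\le Cn^{-1/2-c}\qquad\text{and}\qquad E\,W(\hat\mu,\mu)\le Cn^{-1/2}.$$

*(b) If $s\le d/2$, then*
$$E\,W(\hat\mu,\mu)\le C(\log n)^C\,n^{-\frac{s(1+\beta)}{2s\beta+d}}.$$

Part (a) is uniform over all of $\mathcal M_0$, including discrete and singular laws. It shows that any limit law of $\sqrt n\,W(\mu^*,\mu)$ is also a limit law of $\sqrt n\,W(\hat\mu,\mu)$. The algorithm does not use $\beta$.

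**Theorem 2.** *Let the inputs be i.i.d. uniform on $\mathcal X$ and independent of the noise. For all $s>0$ and $\beta\in[0,1]$,*
$$\inf_{\hat\mu}\ \sup_{f_0\in\mathcal H^s,\ \mu\in\mathcal M_\beta}E\,W(\hat\mu,\mu)\ \ge\ c\,n^{-1/2}+c\,(\log n)^{-13}\,n^{-\frac{s(1+\beta)}{2s\beta+d}},$$
*where the infimum is over all estimators.*

**Corollary 3.** *Under Assumptions 1–3, the minimax risk is of exact order $n^{-1/2}$ if $s>d/2$. If $s\le d/2$, it is of order $n^{-s(1+\beta)/(2s\beta+d)}$ up to logarithmic factors. In particular, root-$n$ extraction is impossible if $s<d/2$, for every $\beta\in[0,1]$.*

For laws on $[-1,1]$, $W$ is at most twice the supremum distance between distribution functions. Theorem 2 therefore also applies to uniform estimation of the noise distribution function.

The next result shows that ordinary kernel residuals cannot attain these rates.

**Proposition 4.** *Let the inputs be as in Theorem 2 and let $\mu$ be uniform on $\{-1,1\}$. Let $\tilde f(x)=\sum_{t\le n}w_t(x)y_t$, where the weights depend only on the inputs and on independent randomization. Let $\tilde\mu$ be the empirical law of the residuals of $\tilde f$ on an independent test sample of any size. Then*
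$$\sup_{f_0\in\mathcal H^s}E\,W(\tilde\mu,\mu)\ge c\,n^{-s/(2s+d)}.$$

This covers kernel ridge regression and Nyström regularization with any kernel, landmarks and regularization parameter chosen without using the outputs. Algorithm 2 removes the loss.

**Theorem 5.** *Let Assumption 2 hold and let $\mu\in\mathcal M_0$. Take $L_n=n^{-\kappa}$ with $\kappa>(d-1)/(2d)$, and suppose that $\mathrm{Lip}(f_0-\tilde f)\le L_n$ on $\mathcal X$ with probability tending to one. Then Algorithm 2 satisfies*
$$W(\hat\mu,\mu^*)=o_P(n^{-1/2})\qquad\text{and}\qquad W(\hat\mu,\mu)=O_P(n^{-1/2}).$$

For a kernel $K$ with $\|K_x-K_{x'}\|_K\le C\|x-x'\|$, one has $\mathrm{Lip}(g)\le C\|g\|_K$. So when $d=1$, any polynomial rate of the pilot in the RKHS norm is enough.

Finally, the lower bound on the input density cannot be dropped.

**Theorem 6.** *For all $s>0$, $\beta\in[0,1]$ and large $n$, there is a known input density on $\mathcal X$, bounded by $2^d$, such that with i.i.d. inputs from this density*
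$$\inf_{\hat\mu}\ \sup_{f_0\in\mathcal H^s,\ \mu\in\mathcal M_\beta}E\,W(\hat\mu,\mu)\ge c\,(\log n)^{-13}\,n^{-\frac{s(1+\beta)}{2s+d}}.$$

The empirical laws of the residuals and of the noise always differ by at most the mean absolute error of the fit. So for $\beta=0$, Theorem 6 says that residuals of a rate-optimal fit are almost minimax when the input law may have gaps. The improvement in Theorem 1 comes from following the phase continuously across $\mathcal X$.

Some questions remain open. We do not determine the logarithmic factors for $s\le d/2$, or the rates for noise densities smoother than Lipschitz. We do not know whether Theorem 1 can be attained in polynomial time for all $s$. The upper bounds include pure autoregressions, but the lower bounds use exogenous inputs.

## 4 Related Work

In this section we discuss work on the deterministic part, work on the random part, and the origins of our methods.

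### 4.1 Learning the regression function from dependent samples

Rudi et al. (2015) proved optimal rates for Nyström regularization with independent data. Blanchard and Zadorozhnyi (2019) and Sun et al. (2021) treated $\tau$-mixing data. More recent results for least squares under dependence include Ziemann and Tu (2022), Ziemann et al. (2024), Deb and Mukherjee (2024) and Kachaiev et al. (2026). These works bound the error of the fitted function. Proposition 4 shows that a rate-optimal fit can still be a suboptimal extractor.

### 4.2 Learning the noise distribution

Wasserstein bounds for residuals in terms of the error of the fit go back to the regression bootstrap (Freedman, 1981). Root-$n$ expansions of the residual distribution function in nonparametric models were obtained by Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010), and for autoregression by Müller et al. (2009a). For multivariate inputs, Müller et al. (2009b) assume $s>3d/2$ and a Hölder noise density whose exponent is large enough in terms of $d/s$. Efromovich (2005) proved oracle results for estimating a smooth noise density. These papers use stronger losses than $W$, and several allow unbounded noise, so Theorem 1 does not contain them. All require a regular noise density.

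The plug-in argument explains this requirement. By Lemma 8 below, a fit with uniform error $\delta$ produces a bias of order $\delta^{1+\beta}$, up to a logarithm. With $\delta\approx n^{-s/(2s+d)}$, this is negligible only if $s>d/(2\beta)$, which never holds for $\beta=0$. Theorem 1 replaces that condition by $s>d/2$, and Theorem 2 shows that this threshold cannot be lowered. To our knowledge, both statements are new.

For the noise *variance*, the root-$n$ threshold is $s=d/4$ (Wang et al., 2008; Cai et al., 2009; see Shen et al., 2020, for random design). The whole distribution is thus strictly harder to learn than its variance, even when it has a Lipschitz density.

### 4.3 Adaptive scores, unwrapping and percolation

Learning a score from data is the principle of adaptive estimation (Stone, 1975; Bickel, 1982). It is also known that irregular noise can accelerate regression (Baraud et al., 2017). Condition (4) is related to estimation by making residuals independent of inputs (Manski, 1983; Brown and Wegkamp, 2002). Step 3 of Algorithm 2 is classical phase unwrapping (Itoh, 1982), studied for noisy modulo samples by Fanuel and Tyagi (2022).

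Our lower bound uses the random-cluster expansion of Fortuin and Kasteleyn (1972), in the general form of Edwards and Sokal (1988). It is similar in spirit to the information-percolation bounds of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

## 5 Proofs

The proofs have five parts: basic tools, an error decomposition, bounds for the alignment step, the final error analysis, and the lower bounds.

A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly over the model. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. For functions on $\mathbb R$, $\|\cdot\|$ is the supremum norm.

### 5.1 Basic tools

We use the following classical facts. For (F1) and (F2), see DeVore and Lorentz (1993).

**(F1)** If $m$ lies in band $j$, then $\|m'\|\le2^{j+1}\|m\|$ (Bernstein) and $\|m\|\le\pi2^{-j}\|m'\|$ (Bohr). Applying the second inequality to a primitive gives $|\int_Jm|\le2\pi2^{-j}\|m\|$ for every interval $J$.

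**(F2)** The de la Vallée Poussin mean $V_M$ has Fourier multipliers in $[0,1]$, equal to $1$ for $|\omega|\le M$ and to $0$ for $|\omega|\ge2M$. If $\varphi$ is $2\pi$-periodic and $\beta$-Hölder with constant $1$, then $\|\varphi-V_M\varphi\|\le CM^{-\beta}$. By telescoping, every periodic $1$-Lipschitz function equals a constant plus $C\sum_{j\ge0}2^{-j}\psi_j$, with $\psi_j\in\Psi_j$.

**(F3)** The ball $\mathcal H^s$ has a $u$-net in the supremum norm of logarithmic size at most $Cu^{-\nu}$ (Kolmogorov and Tikhomirov, 1959).

**(F4)** A Hilbert-space martingale $M_n$ that starts at zero and has increments of norm at most $b$ satisfies $P(\|M_n\|\ge u)\le2\exp(-u^2/(2nb^2))$ (Pinelis, 1994, Theorem 3.5).

Let $\mathcal Q$ be the union of the partitions $\mathcal Q_k$ with $k^d\le N$. It has at most $N^2$ members.

**Lemma 7.** *Let Assumption 2 hold. Fix a block $T_i$ starting at time $t_0+1$, and let $n_Q$ be its number of visits to $Q$. The following hold conditionally on $\mathcal F_{t_0}$.*

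*(a) Let $\varphi:\mathbb R^d\to[0,1]$ be $\mathcal F_{t_0}$-measurable, with $\mathrm{Lip}(\varphi)\le n^C$ and $\rho(\varphi)\ge c/N$. Then w.o.p.*
$$\tfrac12|T_i|\rho(\varphi)\le\sum_{t\in T_i}\varphi(x_t)\le2|T_i|\rho(\varphi).$$

*(b) W.o.p., $c|T_i||Q|\le n_Q\le C|T_i||Q|$ for all $Q\in\mathcal Q$.*

*(c) Let $v_t$ be $\mathcal F_{t-1}$-measurable functions bounded by $1$, and let $Q\in\mathcal Q$. The probability that (b) holds and $|\mathrm{Av}^i_Q(v_t(\varepsilon_t)-\mu(v_t))|>u$ is at most $2\exp(-c\Lambda^3N|Q|u^2)$.*

*Proof.* Put $q=\lceil\Lambda^{2/\gamma_0}\rceil$, so that $|T_i|\ge cq\Lambda^3N$. At lag $q$ the right side of (2) is negligible. Hence $E[\varphi(x_t)\mid\mathcal F_{t-q}]=(1+o(1))\rho(\varphi)$ for $t\ge t_0+q$.

Along each residue class modulo $q$, these conditional means sum to at least $c\Lambda^3$. The multiplicative Chernoff bound for adapted $[0,1]$-valued variables then gives relative error at most $1/4$, except with probability $2e^{-c\Lambda^3}$. The first $q$ terms contribute $o(|T_i|\rho(\varphi))$. This proves (a).

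For (b), apply (a) to Lipschitz functions lying below and above $1_Q$ whose integrals are of order $|Q|$.

For (c), let $M$ be the sum of the centered terms over the visits to $Q$. Hoeffding's lemma gives $E\exp(\lambda M-\lambda^2n_Q/2)\le1$ for all real $\lambda$. Use the bounds on $n_Q$ from (b) and optimize $\lambda$. ∎

### 5.2 Error decomposition

For a function $\psi$, put $m_\psi(u)=\int\psi(e+u)\,\mu(de)$. The amplitude of $\mu$ in band $j$ is
$$a_j=\sup_{\psi\in\Psi_j}|\mu(\psi)|.$$
Since $\Psi_j$ is translation invariant, $m_\psi$ lies in band $j$ and $\|m_\psi\|\le a_j$ for every $\psi\in\Psi_j$. Moreover,
$$a_0\ge\cos1>\tfrac12,\qquad a_j\le\min(1,C2^{-j\beta}). \tag{5}$$
For $\beta>0$, the last bound follows by applying (F2) to the density of $\mu$, because band $j$ is orthogonal to lower frequencies.

Define the blurring bias
$$\mathcal B(\delta)=\sup\{W(\mu*\lambda,\mu):\ \lambda\text{ is a mean-zero law on }[-\delta,\delta]\}.$$

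**Lemma 8.** *Let Assumption 2 hold, let $\mu\in\mathcal M_0$, and let $\hat f$ and $\delta$ be $\mathcal F_{2n_0}$-measurable. W.o.p., if $\mathrm{osc}(f_0-\hat f)\le\delta\le1/4$, then*
$$W(\hat\mu,\mu^*)\le\mathcal B(\delta)+C\Lambda\sqrt{\delta/n}+2/n. \tag{6}$$
*For every $\delta\le1/4$,*
$$\mathcal B(\delta)\le C\sum_{j\ge0}2^{-j}a_j\min(1,4^j\delta^2). \tag{7}$$
*Also, $E\,W(\mu^*,\mu)\le Cn^{-1/2}$.*

*Proof.* Condition on $\mathcal F_{2n_0}$ and shift $g=f_0-\hat f$ so that $0\le g\le\delta$ on $\mathcal X$. Let $F$ be the distribution function of $\mu$. For a predictable sequence $v_t\in[0,\delta]$, define an element of $L^2(\mathbb R)$ by
$$M(v)=\sum_{t\in T_3}1_{\{x_t\in\mathcal X\}}\Big[1_{\{\varepsilon_t+v_t\le\cdot\}}-1_{\{\varepsilon_t\le\cdot\}}-F(\cdot-v_t)+F(\cdot)\Big].$$
The summands are martingale differences. They are supported in $[-2,2]$ and have $L^2$ norm at most $2\sqrt\delta$. By (F4), w.o.p. $\|M(v)\|_{L^1}\le C\Lambda\sqrt{n\delta}$ holds simultaneously for $v_t=g(x_t)$ and for all constant sequences with values in $[0,\delta]\cap n^{-1}\mathbb Z$. By Lemma 7, $|T|\ge cn$ w.o.p.

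By translation invariance, $W(\hat\mu,\mu^*)$ is the distance between the empirical laws of $\varepsilon_t+g(x_t)$ and $\varepsilon_t+\bar g$, $t\in T$. Choose a grid value $b$ within $1/n$ of $\bar g$. The distribution functions of the empirical laws of $\varepsilon_t+g(x_t)$ and $\varepsilon_t+b$ differ by
$$\frac1{|T|}\sum_{t\in T}F(\cdot-g(x_t))-F(\cdot-b)+\frac{M(g)-M(b)}{|T|}.$$
The first two terms together have $L^1$ norm at most $\mathcal B(\delta)+1/n$. This gives (6).

The laws in the definition of $\mathcal B(\delta)$ are supported in $[-\pi/2,\pi/2]$. A $1$-Lipschitz function on this interval extends by reflection to a $2\pi$-periodic $1$-Lipschitz function, which we expand by (F2). Since $\lambda$ has mean zero, Taylor's formula and (F1) give, for $\psi\in\Psi_j$,
$$|(\mu*\lambda)(\psi)-\mu(\psi)|=|\lambda(m_\psi)-m_\psi(0)|\le2a_j\min(1,4^j\delta^2).$$
Summing over the bands gives (7).

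Finally, $\sum_{t\in T}(1_{\{\varepsilon_t\le\cdot\}}-F)$ is supported in $[-1,1]$ and has expected squared $L^2$ norm at most $n$. So the empirical law of $(\varepsilon_t)_{t\in T}$ is at expected distance at most $Cn^{-1/2}$ from $\mu$. Centering moves it by $|\bar\varepsilon|$, which is at most that distance. ∎

### 5.3 Bounds for the alignment step

In Algorithm 1, write
$$m=m_{\hat\psi},\qquad h=2^{-\hat\jmath},\qquad A=\|m\|,\qquad I=A/h,\qquad \delta=\Lambda\bar\delta.$$
By (F1), $I/\pi\le\|m'\|\le2I$.

**Lemma 9.** *W.o.p. band $0$ is detected and the following hold.*

1. *Every band that is not detected has $a_j\le4\theta_j$.*
2. *Every detected band has $2^ja_j\le8I$. In particular, $I\ge1/16$.*
3. *We have $\hat I/2\le I\le4\hat I$, $A\ge\theta_{\hat\jmath}/2$ and $\delta\le h$.*

*Proof.* Band $j$ has dimension at most $C2^j$, so $\Psi_j$ has a $1/n$-net of logarithmic size at most $C2^j\Lambda$. By (F3) and Lemma 7(c), w.o.p. every triple $(j,\psi,f)$ in Step 1 satisfies
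$$\big|\mathrm{Av}^1_{\mathcal X}\psi(y_t-f(x_t))-\mathrm{Av}^1_{\mathcal X}m_\psi(f_0(x_t)-f(x_t))\big|\le\eta_j.$$
Take $\psi$ attaining $a_j$, and $f$ within $2^{-j-2}$ of $f_0$. Since $\|m_\psi'\|\le2^{j+1}a_j$, we get $\hat a_j\ge a_j/2-\eta_j$. Applying the display to the maximizer in band $\hat\jmath$ gives $\hat a_{\hat\jmath}\le A+\eta_{\hat\jmath}$.

By (5), band $0$ is detected. Claim 1 follows from the lower bound on $\hat a_j$ when $\theta_j\le1$, and it is trivial otherwise. For a detected band, $\eta_j\le\hat a_j/2$, so $a_j\le4\hat a_j$. Hence $\hat a_{\hat\jmath}/2\le A\le a_{\hat\jmath}\le4\hat a_{\hat\jmath}$. This proves Claim 2 and the bounds on $I$ and $A$ in Claim 3. Finally,
$$(\bar\delta/h)^{2+\nu}=\frac1{Nh^\nu\hat a_{\hat\jmath}^2}\le\frac{\eta_{\hat\jmath}^2}{\theta_{\hat\jmath}^2}\le\Lambda^{-2-\nu},$$
so $\delta\le h$. ∎

The next lemma says that a steep error of the fit reduces the amplitude of the score.

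**Lemma 10.** *There are $C_1,c_2>0$, depending only on $d$ and $\ell$, with the following property. Let $m$ lie in band $j$, with $h=2^{-j}$ and $A=\|m\|$. Let $P$ be a polynomial of degree at most $\ell$ on a cube $Q$ of side $w$. If $G:=\max_i\sup_Q|\partial_iP|\ge C_1h/w$, then for both signs*
$$\int_Q\big(A\pm m(P(x))\big)\,dx\ge c_2A|Q|.$$

*Proof.* Let the coordinate $i$ attain $G$. All norms on polynomials of degree at most $\ell$ are equivalent, so by scaling $\partial_iP$ is $CG/w$-Lipschitz on $Q$. Hence $G/2\le|\partial_iP|\le G$ on a subcube of side $c'w$.

On each segment crossing this subcube in direction $i$, $P$ is monotone. Its image $J$ has length at least $c'wG/2$, which is at least $4\pi h$ if $C_1$ is large. By (F1), $|\int_Jm|\le A|J|/2$. The integrand is nonnegative, so its integral over the segment is at least
$$G^{-1}\int_J(A\pm m)\ge\frac{A|J|}{2G}\ge\frac{c'wA}4.$$
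Integrating over the other coordinates finishes the proof. ∎

**Proposition 11.** *W.o.p. the constraints (3) and (4) are feasible, and every solution satisfies $\mathrm{osc}(f_0-\hat f)\le\delta$.*

*Proof.* Condition on $\mathcal F_{n_0}$ and assume the conclusions of Lemma 9. Put $w=1/k$, so that $w^s\asymp\bar\delta$. By the definition of $\bar\delta$,
$$(N\bar\delta^\nu)^{-1/2}=\hat I\bar\delta\le\hat Ih/\Lambda\le1/\Lambda. \tag{8}$$
Thus $\mathcal Q_k$ and $\mathcal Q_{Rk}$ are contained in $\mathcal Q$. For a cube $Q$ in either partition,
$$(N|Q|)^{-1/2}+Iw^s\le CR^{d/2}\hat I\bar\delta=o(\vartheta).$$
We also have $\vartheta=o(I\delta)$ and $I\delta\le A$.

*Step 1: uniform approximation.* The statistic $S_Q(f,u)$ depends on $f$ only through a bounded number of bounded Taylor coefficients, and it is periodic in $u$. It is Lipschitz in these parameters with constant $C/h\le CN$. Apply Lemma 7(c) on a net of polynomial size. Then use $|f-P_Qf|\le Cw^s$ on $Q$ and $\|m'\|\le2I$. W.o.p., uniformly over $Q\in\mathcal Q_k\cup\mathcal Q_{Rk}$, $f\in\mathcal H^s$ and $u$,
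$$S_Q(f,u)=\mathrm{Av}^2_Q\,m\big(f_0(x_t)-f(x_t)+u\big)+o(\vartheta). \tag{9}$$
In particular, $S_Q(f_0,u)=m(u)+o(\vartheta)$, and $|S_Q(f,u)|\le A+o(\vartheta)$ for every $f$. So $f_0$ satisfies (3) and (4).

Let $\hat f$ be any solution and put $g=f_0-\hat f$.

*Step 2: if $s>1$, then $|\nabla g|\le Ch/w$ on $\mathcal X$.* Fix $Q\in\mathcal Q_k$. Consider the polynomials $P=P_Q(f_0-f)+u$, with $f\in\mathcal H^s$ and $|u|\le\pi$, that satisfy the steepness condition of Lemma 10. Let $0\le\chi\le1_Q$ be $C/w$-Lipschitz and equal to $1$ on all but a fraction $c_2/4$ of $Q$. The function
$$\varphi=\chi\cdot\frac{A\pm m(P)}{2A}$$
takes values in $[0,1]$ and has Lipschitz constant at most $C/w+C/h$. By Lemma 10 and Assumption 2, $\rho(\varphi)\ge c|Q|$. It is also $C/h$-Lipschitz in the coefficients of $P$. Apply Lemma 7(a) on a net of polynomial size within this family of polynomials, and use Lemma 7(b). W.o.p., for all such $Q$ and $P$ and both signs, $\mathrm{Av}^2_Q(A\pm m(P(x_t)))\ge cA$. Equivalently,
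$$|\mathrm{Av}^2_Q\,m(P(x_t))|\le(1-c)A. \tag{10}$$

On the other hand, (3), (9) and $|g-P_Qg|\le Cw^s$ give
$$\max_u|\mathrm{Av}^2_Q\,m(P_Qg(x_t)+u)|\ge A-2\vartheta=(1-o(1))A.$$
By (10), $P_Qg$ is not steep, so $|\nabla P_Qg|\le Ch/w$ on $Q$. Since $|\nabla(g-P_Qg)|\le Cw^{s-1}$ and $w^s\le h$, the claim follows.

*Step 3: $g$ is almost constant on small cubes.* Suppose, for a contradiction, that $\mathrm{osc}(g)>\delta$. Put $\delta'=\min(\mathrm{osc}(g),h)$, so that $\delta'\ge\delta$. We claim that $g$ oscillates by $o(\delta')$ on every cube of $\mathcal Q_{Rk}$.

If $s\le1$, this oscillation is at most $Cw^s\le C\delta/\Lambda$.

If $s>1$, it suffices to show $|\nabla g|\le C\delta'/w$, since the small cubes have side $w/R$. When $\delta'=h$, this is Step 2. When $\delta'=\mathrm{osc}(g)$, the polynomial $P_Qg$ oscillates by at most $\delta'+Cw^s\le C\delta'$ on each $Q\in\mathcal Q_k$. Equivalence of norms bounds its gradient by $C\delta'/w$, and the same bound follows for $\nabla g$.

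*Step 4: continuity fixes the phase.* Since $g$ is continuous and $\mathcal X$ is connected, there are $x,x'$ with $g(x)-g(x')=\delta'/4$. Let $Q,Q'\in\mathcal Q_{Rk}$ contain these points. By (9) and Step 3,
$$S_Q(\hat f,u)=m(g(x)+u)+o(I\delta')$$
uniformly in $u$, and likewise for $Q'$ and $x'$. Constraint (4) therefore gives
$$\sup_u|m(u+\delta'/4)-m(u)|=o(I\delta'). \tag{11}$$
However, $\|m''\|\le2\|m'\|/h$. On an interval of length $h/4$ starting at a maximizer of $|m'|$, we thus have $|m'|\ge\|m'\|/2\ge I/(2\pi)$. As $\delta'\le h$, the left side of (11) is at least $I\delta'/(8\pi)$. This is a contradiction. ∎

### 5.4 Error analysis

**Proof of Theorem 1.** We always have $W(\hat\mu,\mu^*)\le\mathrm{osc}(f_0-\hat f)\le4L$, so events of negligible probability can be ignored. Assume the conclusions of Lemmas 8 and 9 and Proposition 11.

Since $\hat I\ge c$, we have $\delta\le C\Lambda N^{-1/(2+\nu)}\le n^{-c}$. The last two terms of (6) are therefore $O(n^{-1/2-c})$, and it remains to bound (7). Write $\mathcal B_1$ for the sum over detected bands and $\mathcal B_2$ for the rest. There are at most $C\Lambda$ detected bands, so Lemma 9 and (8) give
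$$\mathcal B_1\le C\Lambda I\delta^2\le C\Lambda^3N^{-1/2}\bar\delta^{\,1-\nu/2}. \tag{12}$$

(a) Here $\nu<2$, so (12) is $O(n^{-1/2-c})$. With $b=1-\max(\nu,1)/2\in(0,1/2]$,
$$\mathcal B_2\le C\Lambda^{1+\nu}N^{-1/2}\sum_{j\ge0}2^{-jb}\min(1,4^j\delta^2)\le C\Lambda^{1+\nu}N^{-1/2}\delta^b=O(n^{-1/2-c}).$$
This proves the first bound. The second follows from the oracle bound in Lemma 8.

(b) Here $\nu\ge2$. Put $h_*=N^{-1/(2\beta+\nu)}$, so that $N^{-1/2}h_*^{1-\nu/2}=h_*^{1+\beta}$. In $\mathcal B_2$, use $a_j\le4\theta_j$ when $2^{-j}\ge h_*$, and $a_j\le C2^{-j\beta}$ otherwise. This gives
$$\mathcal B_2\le C\Lambda^{2+\nu}h_*^{1+\beta}.$$
For the selected band, $(Nh^\nu)^{-1/2}\le\theta_{\hat\jmath}\le2A\le Ch^\beta$. Hence $h\ge ch_*$, and $I\le Ch^{\beta-1}\le Ch_*^{\beta-1}$. It follows that
$$\bar\delta\ge c\big(Nh_*^{2\beta-2}\big)^{-1/(2+\nu)}=ch_*.$$
By (12), $\mathcal B_1\le C\Lambda^3h_*^{1+\beta}$. Since $h_*^{1+\beta}=N^{-s(1+\beta)/(2s\beta+d)}\ge n^{-1/2}$, adding the oracle error completes the proof. ∎

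**Proof of Theorem 5.** Put $g_0=f_0-\tilde f$, $\mu_\omega=\int e^{i\omega u}\mu(du)$ and $e_k=(k^d/N)^{1/2}$. Let $x_Q$ be the center of $Q$. By Lemma 7(c) and the hypothesis on the pilot, with probability tending to one, all the averages in Algorithm 2 satisfy
$$|Z_Q(\omega)|\le|\mu_\omega|+e_k,\qquad\big|Z_Q(\omega)-\mu_\omega e^{i\omega g_0(x_Q)}\big|\le e_k+|\mu_\omega|\,\omega L_n/k. \tag{13}$$
Since $|\mu_1|\ge\cos1$, the pair $(1,1)$ is admissible and $\Delta(1,1)\le L_n+2N^{-1/2}$. So the selected value $\Delta$ is at most $n^{-c}$.

*Accuracy of the unwrapping.* For the selected pair, put $z=\min_Q|Z_Q(\omega)|$. Admissibility gives $e_k\le z/10$, and hence $z\le\frac{10}9|\mu_\omega|$. The last bound in (13) is therefore at most $\frac{10}9\omega\Delta|\mu_\omega|$. Thus $Z_Q(\omega)$ has an argument within $2\omega\Delta\le1/5$ of $\arg\mu_\omega+\omega g_0(x_Q)$.

For adjacent cubes these arguments differ by at most $2/5+1/10<\pi$. Step 3 of the algorithm therefore recovers them up to a common constant, and
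$$\mathrm{osc}(f_0-\hat f)\le4\Delta+L_n/k\le5\Delta.$$
If $\Delta\le1/\Omega$, then $W(\hat\mu,\mu^*)\le5/\Omega=o(n^{-1/2})$. Assume from now on that $\Delta>1/\Omega$.

*Bounds on the Fourier coefficients.* For $1\le\omega\le\Omega$, put $\delta_\omega=\min(\Delta,1/\omega)\ge1/\Omega$. Let $k\ge1$ be the smallest power of two with $L_n/k\le\delta_\omega/100$. We claim that $|\mu_\omega|\omega\delta_\omega\le1000e_k$.

This is trivial if $k^d>N$. Otherwise, suppose it fails. Then (13) gives $\min_Q|Z_Q(\omega)|\ge|\mu_\omega|/2$, so $\Delta(\omega,k)<\delta_\omega/10$. The pair $(\omega,k)$ is then admissible with value below $\Delta$, a contradiction. Consequently,
$$(|\mu_\omega|\omega\delta_\omega)^2\le CN^{-1}\big(1+(L_n/\delta_\omega)^d\big). \tag{14}$$

*The bias.* A periodic $1$-Lipschitz function has Fourier coefficients with $\sum\omega^2|\varphi_\omega|^2\le1$. By (F2), it is within $C/\Omega$ of a trigonometric polynomial of degree at most $\Omega$ whose coefficients obey the same bound. A mean-zero law $\lambda$ on $[-5\Delta,5\Delta]$ satisfies $|\lambda_\omega-1|\le13(\omega\delta_\omega)^2$. The Cauchy–Schwarz inequality and (14) give
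$$\mathcal B(5\Delta)\le\frac C\Omega+\frac C{\sqrt N}\Big(\sum_{\omega=1}^\Omega\big(\delta_\omega^2+L_n^d\delta_\omega^{2-d}\big)\Big)^{1/2}\le\frac C\Omega+\frac C{\sqrt N}\big(\Delta+\Lambda L_n^d\Omega^{d-1}\big)^{1/2}.$$
Here we used $\sum\delta_\omega^2\le C\Delta$ and $\delta_\omega^{2-d}\le\Omega^{d-1}/\omega$. Since $\kappa d>(d-1)/2$, the right side is $o(n^{-1/2})$. Lemma 8 completes the proof. ∎

### 5.5 Lower bounds

**Proof of Theorem 2.** Let $p_0$ be the triangular density on $[-1/2,1/2]$. For the term $n^{-1/2}$, take $f_0=0$ and the densities $p_0(1\pm cn^{-1/2}b)$, where $b(e)=e^2-\int u^2p_0(u)\,du$. Both belong to $\mathcal M_\beta$. Their second moments, and hence the laws in $W$, differ by at least a constant times $n^{-1/2}$. For small $c$, their $n$-fold products have total variation distance at most $1/2$. Le Cam's two-point method gives the bound.

For the other term, we construct two noise laws with opposite ripples that cannot be distinguished when $f_0$ is random.

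*Step 1: the construction.* Set
$$k=\lceil n^{1/(2s\beta+d)}\rceil,\quad\sigma=\Lambda^{-1},\quad v=k^{-s}\Lambda^{-3},\quad h=k^{-s}\Lambda^{-5},\quad a=k^{-s\beta}\Lambda^{-6}.$$
Choose a smooth $\phi\ge0$, supported in $[-3/4,3/4]^d$ and equal to $1$ on $[-1/4,1/4]^d$, with $\sum_{i\in\mathbb Z^d}\phi(\cdot-i)=1$. Let
$$f_\zeta(x)=\sum_{i\in\{0,\dots,k\}^d}\zeta_i\,\phi(kx-i),\qquad\zeta_i\ \text{i.i.d. }\mathcal N(0,v^2).$$
The Hölder norm of $f_\zeta$ is at most $Ck^s\max_i|\zeta_i|$, so $f_\zeta\in\mathcal H^s$ w.o.p. On a cube of $\mathcal Q_k$, only the coefficients at its corners matter. Adding one constant to all of them adds that constant to $f_\zeta$ on the cube.

Let $G_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put
$$p^\pm(e)=G_\sigma(e)\big(1\pm a\cos(e/h)\big).$$
These functions integrate to $1$ up to a negligible error. Let $M^\pm$ be the finite measure describing the data when the noise has density $p^\pm$ and $f_0=f_\zeta$, averaged over $\zeta$. Steps 2–4 show that $M^+-M^-$ has negligible total variation.

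Since $n/k^d\le k^{2s\beta}$, w.o.p. every cube of $\mathcal Q_k$ contains at most $K=\Lambda^2k^{2s\beta}$ inputs. Fix such inputs. Note that $Ka^2=\Lambda^{-10}$.

*Step 2: each cube has a weak effect.* Let $P_0$ be the joint law of $(\zeta,y)$ with $\mathcal N(0,\sigma^2)$ noise, and let $E_0$ be its expectation. With respect to the $y$-marginal of $P_0$, the measure $M^\pm$ has density $E_0[\prod_QU_Q^\pm\mid y]$, where
$$U_Q^\pm=\prod_{t:\,x_t\in Q}\Big(1\pm a\cos\frac{y_t-f_\zeta(x_t)}h\Big).$$
For a fixed sign, the $U^\pm_Q$ are independent under $P_0$, because they depend on disjoint sets of noise variables. Their means are $1$ up to a negligible error, and their second moments are at most $2$. Moreover,
$$\log U_Q^\pm=\pm a\sum_{t:\,x_t\in Q}\cos(\varepsilon_t/h)+O(Ka^2).$$
The cosines have negligible means, so Hoeffding's inequality gives $|U_Q^\pm-1|\le1/\Lambda$ w.o.p.

Let $\tilde U_Q^\pm$ be $U_Q^\pm$ clipped to $[1-1/\Lambda,1+1/\Lambda]$. By Cauchy–Schwarz, $E_0|U_Q^\pm-\tilde U_Q^\pm|$ is negligible. By telescoping and independence, so is $E_0|\prod_QU_Q^\pm-\prod_Q\tilde U_Q^\pm|$. It therefore suffices to show that the functions
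$$Z^\pm(y)=E_0\Big[\prod_Q\tilde U_Q^\pm\ \Big|\ y\Big]$$
have ratio $1$ up to a negligible error, uniformly in $y$.

*Step 3: a percolation representation.* Fix $y$. Write $\tilde U_Q^\pm=(1-1/\Lambda)+V_Q^\pm$, where $0\le V_Q^\pm\le2/\Lambda$. Expanding the product gives
$$Z^\pm=\sum_{S\subset\mathcal Q_k}Z^\pm(S),\qquad Z^\pm(S)=(1-1/\Lambda)^{k^d-|S|}\,E_0\Big[\prod_{Q\in S}V_Q^\pm\ \Big|\ y\Big]\ge0.$$
The distribution $Z^\pm(S)/Z^\pm$ on subsets can be sampled in two stages. First draw $\zeta$ from its conditional law given $y$, reweighted by $\prod_Q\tilde U_Q^\pm$. Then include each $Q$ independently with probability $V_Q^\pm/\tilde U_Q^\pm\le2/\Lambda$.

Call two cubes adjacent if they share a corner. At most $(e3^d)^r$ connected sets of $r$ cubes contain a given cube. Take $r=\lceil\Lambda^2\rceil$. The probability that $S$ has a component with at least $r$ cubes is at most
$$k^d(2e3^d/\Lambda)^r,$$
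which is negligible. For both signs, such sets $S$ thus contribute a negligible fraction of $Z^\pm$.

*Step 4: small components do not see the sign.* Let every component of $S$ have fewer than $r$ cubes. Under $P_0$, given $y$, the vector $\zeta$ is Gaussian with precision matrix
$$v^{-2}\mathrm{Id}+\sigma^{-2}\Phi^\top\Phi,\qquad\Phi_{ti}=\phi(kx_t-i).$$
The nonnegative matrix $\Phi$ has row sums $1$ and column sums at most $2^dK$. Hence
$$\sigma^{-2}\|\Phi\|_{\rm op}^2\le2^d\Lambda^4k^{2s\beta}\le v^{-2}.$$
The conditional covariance is therefore at least $(v^2/2)\mathrm{Id}$. We may write $\zeta=\zeta'+\xi$, where $\xi$ is independent of $\zeta'$ and has i.i.d. $\mathcal N(0,v^2/2)$ coordinates.

Distinct components of $S$ have disjoint sets of corners. For a component $\Gamma$, let $\bar\xi_\Gamma$ be the average of $\xi$ over its corners. These averages are independent of one another. They are also independent of the vector obtained from $\zeta$ by subtracting each $\bar\xi_\Gamma$ at the corners of $\Gamma$. Condition on that vector.

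Then $\prod_{Q\in\Gamma}V_Q^+$ is a nonnegative $2\pi h$-periodic function of $\bar\xi_\Gamma$, and $\prod_{Q\in\Gamma}V_Q^-$ is the same function translated by $\pi h$. The variance $v_\Gamma^2$ of $\bar\xi_\Gamma$ satisfies
$$v_\Gamma^2/h^2\ge\Lambda^4/(2^{d+1}r)\ge c\Lambda^2.$$
Relative to the uniform law, $\bar\xi_\Gamma$ modulo $2\pi h$ has density
$$1+2\sum_{l\ge1}e^{-l^2v_\Gamma^2/(2h^2)}\cos(lu/h),$$
which is $1$ up to a uniformly negligible error. So the expectations of the two products agree up to a negligible relative error.

There are at most $k^d$ components, so the same holds for $Z^+(S)$ and $Z^-(S)$. Together with Steps 2 and 3, this shows that $M^+-M^-$ is negligible.

*Step 5: admissible noise laws.* Let $0\le\chi\le1$ be even and $4$-Lipschitz, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/2,1/2]$. Let $e^\pm$ have density proportional to $\chi p^\pm$. This density differs negligibly from $p^\pm$ in $L^1$. Independently, let $e'$ be $0$ with probability $\sigma^2$ and have density $p_0$ otherwise. Define $\mu^\pm$ as the law of $e^\pm+e'$.

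These laws are symmetric and supported in $[-1,1]$. Their densities have two parts. The part convolved with $p_0$ is $4$-Lipschitz and bounded by $2$. The other part is $(1+o(1))\sigma^2\chi p^\pm$. The function $\sigma^2\chi G_\sigma$ is $\frac12$-Lipschitz and bounded by $\sigma$, and $a\le h^\beta/\Lambda$, so this part has $\beta$-Hölder constant at most $1$. Hence $\mu^\pm\in\mathcal M_\beta$.

Adding independent noise cannot increase total variation. Conditioning the prior on $f_\zeta\in\mathcal H^s$ has a negligible effect. So the two mixtures with noise laws $\mu^+$ and $\mu^-$ are negligibly far apart.

Finally, $E\cos(e^\pm/h)=\pm a/2$ up to a negligible error. The Fourier transform of $p_0$ is nonnegative, so $E\cos(e'/h)\ge\sigma^2$. Testing with the $1$-Lipschitz function $h\cos(\cdot/h)$ and using symmetry gives
$$W(\mu^+,\mu^-)\ge\tfrac12\sigma^2ah=\tfrac12k^{-s(1+\beta)}\Lambda^{-13}.$$
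Le Cam's method, applied to the two mixtures, completes the proof. ∎

Corollary 3 follows from Theorems 1 and 2, since i.i.d. uniform inputs satisfy Assumption 2.

**Proof of Theorem 6.** Take $k=\lceil n^{1/(2s+d)}\rceil$, and define $\sigma,v,h,a,f_\zeta$ and $p^\pm$ from $k$ as in the preceding proof. Let the inputs be uniform on the union of the sets
$$D_i=\{x\in\mathcal X:\|kx-i\|\le1/4\},\qquad i\in\{0,\dots,k\}^d.$$
This union has volume $2^{-d}$, and $f_\zeta=\zeta_i$ on $D_i$. W.o.p. each $D_i$ contains at most $\Lambda^2k^{2s}$ inputs. Under $P_0$, given $y$, the $\zeta_i$ are then independent Gaussians with variance at least $v^2/2=\Lambda^4h^2/2$.

The density of $M^\pm$ factors over $i$. Each factor is the conditional expectation of a nonnegative $2\pi h$-periodic function of $\zeta_i$, and changing the sign translates that function by $\pi h$. As in Step 4, the two densities agree up to a negligible relative error. Step 5 applies without change. ∎

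**Proof of Proposition 4.** Put $g=f_0-\tilde f$. The distance to $\{-1,1\}$ is a $1$-Lipschitz function that vanishes on the support of $\mu$. At one of the two points $\pm1+g(x)$ it equals $|g(x)|$. Hence
$$E\,W(\tilde\mu,\mu)\ge\tfrac12E\int_{\mathcal X}|g|.$$
Given the inputs and the weights, $g(x)=b-\sum_tw_t\varepsilon_t$ with $b$ fixed. For independent standard Gaussians $\xi_t$, symmetry and Khintchine's inequality give
$$E\Big|b-\sum_tw_t\varepsilon_t\Big|\ge\max\big(|b|,\|w\|_2/\sqrt2\big)\ge\tfrac13E\Big|b-\sum_tw_t\xi_t\Big|.$$
So the $L^1$ risk of $\tilde f$ is at least one third of its $L^1$ risk under Gaussian noise. With Gaussian noise and uniform inputs, every estimator has worst-case $L^1$ risk at least $cn^{-s/(2s+d)}$ over $\mathcal H^s$ (Stone, 1982). ∎
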